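\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Vector-valued phase retrieval in several variables]{Phase retrieval of vector-valued functions of several variables: the threshold $2^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function with values in $\R^d$ has the same pointwise magnitudes as its images under orthogonal matrices. In this paper, we determine how large $d$ may be if a typical function of $k$ variables is to have no other ambiguity. We consider any finite-dimensional space of real analytic functions that realizes all Taylor polynomials of order $R_k$ at one point, where $R_k$ depends on $k$ only. We prove that for $d<2^k$ almost every function with $d$ components in this space is determined by its magnitudes, up to an orthogonal matrix. The bound is sharp for algebraic, trigonometric and spherical polynomials of large degree. The case $d=2$ is the classical contrast between Fourier phase retrieval in one and in several variables, and for algebraic polynomials uniqueness was known when $d\le k+1$. We also characterize the finite-dimensional spaces in which almost every vector-valued function is phase retrievable, and find the exact number of phaseless samples required. The proof rests on Freiman's $2^k$ theorem and the classification of varieties of minimal degree.
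\end{abstract}

\maketitle

\section{Introduction}

Detectors in crystallography and diffraction imaging record the intensity of a wave and lose its phase. The basic uniqueness result for the resulting inverse problem depends on the number of variables. A typical finitely supported sequence in one variable shares its Fourier magnitudes with many unrelated sequences, whereas in two or more variables almost every such sequence is determined by them, up to trivial ambiguities \cite{BS79, Hayes82}. Phase retrieval has since been studied for frames and for many function spaces, see \cite{BCE06, FMNW14, GKR20} and the references therein.

Chen, Cheng and Sun \cite{CCS} introduced the problem of recovering a vector-valued function $f$ in a linear space, up to an orthogonal transformation, from its magnitudes $\|f(x)\|$. Functions with values in $\R$, $\R^2$ and $\R^4$ give real, complex conjugate and quaternion conjugate phase retrieval. They characterized the recoverable functions by the absence of certain decompositions into pointwise orthogonal parts. This does not tell whether a typical function in a given space is recoverable, and for piecewise linear splines they found that already in the complex case only very special functions are. Later work on complex functions includes \cite{CW23, CWX25, EL20, LLW21}. The classical multivariate argument factorizes $|f|^2=f\bar f$, and it has no counterpart for three or more components.

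The same question has arisen in two other fields. In optics one often observes only the sum $\sum_{j=1}^r|\hat z_j|^2$ of the intensities of several objects or modes. Elser and Millane \cite{EM08} and Millane and Chen \cite{MC15} assessed uniqueness by the \emph{constraint ratio}, which compares the number of data with the number of unknowns, and tested it by simulation. For $d$ real components with a convex symmetric spectrum in $\R^k$ this ratio is $2^k/d$, so the count suggests uniqueness when $d<2^k$. In algebraic geometry, Fr\"oberg, Ottaviani and Shapiro \cite{FOS12} proved that a general complex polynomial of degree $2N$ in $k$ variables is a sum of $2^k$ squares of polynomials of degree $N$. Ottaviani and Teixeira Turatti \cite{OT24} showed that a general sum of $d$ squares has only one decomposition, up to the orthogonal group, when $k\ge2$, $N\ge 3$ and $d\le k+1$. They checked finitely many further cases by computer, and obtained finiteness of the number of decompositions for $d$ up to about $2k$. To our knowledge, this is the closest earlier work.

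In the first part of this paper, we characterize the finite-dimensional spaces in which almost every $\R^d$-valued function is phase retrievable. Counting data and unknowns becomes a necessary and sufficient condition once it is applied to all subspaces that contain one well-chosen $d$-dimensional subspace. In the second part, we prove our main result, Theorem \ref{main.thm}: almost every function of $k$ variables is phase retrievable in the whole range $d<2^k$, in every sufficiently rich finite-dimensional space of analytic functions. The range cannot be enlarged. In the third part, we show that $dn-\binom d2+1$ phaseless samples are necessary and sufficient when the components lie in a space of dimension $n$.

The three parts occupy Sections \ref{criterion.sec}, \ref{main.sec} and \ref{sampling.sec}. The proofs are given in Section \ref{proofs.sec}.

\section{Phase retrieval of almost all vector-valued functions}\label{criterion.sec}

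Let $\cS$ be a finite-dimensional linear space of real functions on a set $D$, and put
$$\cS(\R^d)=\{f=(f_1,\dots,f_d)^T:\ f_1,\dots,f_d\in\cS\}.$$
Since the orthogonal group $O(d)$ spans all $d\times d$ matrices, these are exactly the finite-dimensional unitary invariant spaces of $\R^d$-valued functions in \cite{CCS}. Following that paper, we call $f\in\cS(\R^d)$ \emph{phase retrievable} if
$$\{g\in \cS(\R^d):\ \|g(x)\|=\|f(x)\| \text{ for all } x\in D\}=\{Uf:\ U\in O(d)\}.$$

For linear spaces $K$ and $L$ of functions, let $KL$ be the span of the products $uv$ with $u\in K$ and $v\in L$, and let $K^2=KK$. We say that a $d$-dimensional subspace $V$ of a linear space of functions is \emph{expanding} in that space if
\begin{equation}\label{expanding.def}
\dim K^2>d\dim K-\binom d2
\end{equation}
for every finite-dimensional subspace $K\supsetneq V$. The left side of \eqref{expanding.def} counts the data contained in $\|f\|^2$ for $f\in K(\R^d)$, and the right side counts the unknowns modulo $O(d)$. The following theorem is proved in Section \ref{criterion.pf}.

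\begin{thm}\label{criterion.thm}
Let $\cS$ be a finite-dimensional space of real functions on a set $D$, and let $1\le d<\dim \cS$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Every $f\in\cS(\R^d)$ outside a proper algebraic subset is phase retrievable.
\item[(ii)] The phase retrievable functions have positive Lebesgue measure in $\cS(\R^d)$.
\item[(iii)] Some $d$-dimensional subspace of $\cS$ is expanding in $\cS$.
\end{itemize}
\end{thm}

The proof adapts methods developed by Connelly \cite{Con05} and by Gortler, Healy and Thurston \cite{GHT10} for the global rigidity of graphs. A related sufficient condition, in terms of the rank of a matrix at a general point, is given in \cite{OT24}. The advantage of (iii) is that it involves a single subspace, which may be as special as we like.

For $d=1$, a decomposition $f=u+v$ into nonzero functions with $uv=0$ is the obstruction to phase retrieval in \cite[Corollary 3.5]{CCS}. It gives the space $K=\spn\{u,v\}$, which violates \eqref{expanding.def}.

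Recall that $g=Uf$ for some $U\in O(d)$ if and only if $\langle g(x),g(y)\rangle=\langle f(x),f(y)\rangle$ for all $x,y\in D$ \cite[Remark 3.4]{CCS}. Hence a function that is not phase retrievable remains so when further components are appended. Taking $K=\cS$ in Theorem \ref{criterion.thm}, we obtain the following.

\begin{cor}\label{count.cor}
If $1\le d_0<\dim\cS$ and $\dim\cS^2\le d_0\dim\cS-\binom{d_0}2$, then for every $d\ge d_0$ almost no function in $\cS(\R^d)$ is phase retrievable.
\end{cor}

\section{Phase retrieval of functions of several variables}\label{main.sec}

Let $D$ be a connected real analytic manifold of dimension $k$, for instance a domain in $\R^k$ or a sphere. We say that a space $\cS$ of real analytic functions on $D$ \emph{has all jets of order $R$} if, in local coordinates centered at some point of $D$, every polynomial of degree at most $R$ is the Taylor polynomial of order $R$ of a function in $\cS$. In Section \ref{threshold.sec} we state the main theorem for such spaces. In Sections \ref{examples.sec} and \ref{sos.sec} we apply it to Fourier phase retrieval and to sums of squares.

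\subsection{The threshold $2^k$}\label{threshold.sec}
Our main result is the following, see Section \ref{main.pf} for the proof.

\begin{thm}\label{main.thm}
For every $k\ge1$ there is an integer $R_k$ with the following property. Let $\cS$ be a finite-dimensional space of real analytic functions on a connected manifold of dimension $k$ that has all jets of order $R_k$. If
$$1\le d<2^k,$$
then every $f\in\cS(\R^d)$ outside a proper algebraic subset is phase retrievable. For $d\le k+1$, it suffices that $\cS$ has all jets of order $4$.
\end{thm}

Thus jets of order $4$ suffice for almost every function to be recoverable in complex conjugate phase retrieval when $k\ge2$, and in quaternion conjugate phase retrieval when $k\ge3$.

We deduce Theorem \ref{main.thm} from Theorem \ref{criterion.thm} and the next result, whose proof in Section \ref{expanding.pf} is the core of the paper.

\begin{thm}\label{expanding.thm}
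The polynomial ring $\R[x_1,\dots,x_k]$ has an expanding subspace of dimension $d\ge1$ if and only if $d<2^k$. For $d\le k+1$, there is one consisting of polynomials of degree at most $4$.
\end{thm}

Freiman's lemma states that $|A+A|\ge d|A|-\binom d2$ for every finite set $A$ that contains $d$ affinely independent points \cite{Fre73}. In $\Z^k$ this hypothesis forces $d\le k+1$. Theorem \ref{expanding.thm} says that $2^k-1$ suitable polynomials in $k$ variables behave like affinely independent points, and even make the inequality strict.

\subsection{Trigonometric polynomials and bandlimited functions}\label{examples.sec}
For a finite set $\Lambda=-\Lambda\subset\R^k$, let $\cT(\Lambda)$ be the space of real-valued functions of the form $\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda\cdot x}$. The corollaries below are proved in Section \ref{cor.pf}. The first one requires neither convexity nor a lattice structure of the spectrum.

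\begin{cor}\label{spectrum.cor}
Suppose that no nonzero polynomial of degree at most $R_k$ vanishes on $\Lambda$, which is the case if $\Lambda$ contains a translate of $\{0,\dots,R_k\}^k$. Then for $d<2^k$ almost every $\R^d$-valued function with components in $\cT(\Lambda)$ is phase retrievable.
\end{cor}

For the standard spaces, the threshold is exact.

\begin{cor}\label{sharp.cor}
Let $\cS$ be one of the following spaces, with $N$ sufficiently large:
\begin{itemize}
\item[(a)] the polynomials of degree at most $N$ on $\R^k$;
\item[(b)] the spherical polynomials of degree at most $N$ on the unit sphere in $\R^{k+1}$;
\item[(c)] the space $\cT((NP\cap\Z^k)-Nc)$, where $P$ is a fixed $k$-dimensional convex lattice polytope that is symmetric about the point $c$;
\item[(d)] the span of the shifts $\operatorname{sinc}(\cdot-j)$, $j\in\{0,\dots,N\}^k$, of the function $\operatorname{sinc}(x)=\prod_{i=1}^k\frac{\sin \pi x_i}{\pi x_i}$.
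\end{itemize}
If $d<2^k$, then almost every function in $\cS(\R^d)$ is phase retrievable. If $d\ge2^k$, then almost none is.
\end{cor}

In case (d), uniqueness holds among all functions $g$ with components in the Paley--Wiener space of $[-\pi,\pi]^k$. Indeed, $\|g\|=\|f\|$ forces $g$ to vanish on $\Z^k\setminus\{0,\dots,N\}^k$, and then $g\in\cS(\R^d)$ by the sampling theorem.

Case (c) confirms the constraint ratio criterion for large symmetric polytopal supports. Let $z_1,\dots,z_r$ be complex arrays supported on $NP\cap\Z^k$, and take Fourier transforms with the origin at $Nc$. The real and imaginary parts of $\hat z_1,\dots,\hat z_r$ form an arbitrary element of $\cS(\R^{2r})$. The resulting action of $O(2r)$ includes the unitary mixing of the arrays and the conjugate reflection of each array. For large $N$, \emph{almost every $r$-tuple of arrays is determined by $\sum_j|\hat z_j|^2$, up to this action, if and only if $r<2^{k-1}$.} The case $r=1$ is the classical dichotomy \cite{BS79, Hayes82}. In the plane only one array can be recovered, and in three dimensions three can.

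\subsection{Sums of squares}\label{sos.sec}
Our argument also gives uniqueness over the complex numbers.

\begin{cor}\label{sos.cor}
Let $N\ge R_k$ and $d<2^k$. The closure of the set of sums of $d$ squares of complex forms of degree $N$ in $k+1$ variables has dimension $d\binom{N+k}k-\binom d2$. Its general element has only one decomposition into $d$ squares, up to the complex orthogonal group.
\end{cor}

Since a general form of degree $2N$ is a sum of $2^k$ squares \cite{FOS12}, this settles the identifiability problem of \cite{OT24} in large degree for every rank below the generic one.

\begin{remark}
For $k\ge3$ our constant is very large. The proof gives $\log\log R_k=O(k^38^k)$, so the results for $d>k+1$ are asymptotic in nature. We do not claim that $2^k$ is the exact threshold for every space in Theorem \ref{main.thm}. Complex arrays with a support that is not centrally symmetric do not form a unitary invariant space, and they are not treated here.
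\end{remark}

\section{Phaseless sampling of vector-valued functions}\label{sampling.sec}

So far the magnitudes were known on the whole domain. The next theorem shows that the number of samples needed exceeds the number of unknowns by exactly one, see Section \ref{sampling.pf} for the proof. It applies to all spaces in Theorem \ref{main.thm}.

\begin{thm}\label{sampling.thm}
Let $\cS$ be an $n$-dimensional space of real analytic functions on a connected manifold $D$. Suppose that $d<n$ and that almost every $f\in\cS(\R^d)$ is phase retrievable. Put $m=dn-\binom d2+1$.
\begin{itemize}
\item[(i)] For almost every $(x_1,\dots,x_m)\in D^m$, almost every $f\in\cS(\R^d)$ is determined by $\|f(x_1)\|,\dots,\|f(x_m)\|$, up to an orthogonal matrix.
\item[(ii)] For every set of fewer than $m$ points, almost no $f$ is so determined.
\end{itemize}
\end{thm}

For $d=1$ and $d=2$ we get $m=n+1$ and $m=2n$. These are also the least sizes of real and complex frames that recover almost every vector \cite{BCE06, FMNW14, Xu26}.

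\section{Proofs}\label{proofs.sec}

We prove Theorems \ref{criterion.thm}, \ref{expanding.thm} and \ref{main.thm} in this order, then the corollaries of Section \ref{main.sec}, and finally Theorem \ref{sampling.thm}. For standard facts on real algebraic and semialgebraic sets we refer to \cite{BCR98}.

\subsection{Proof of Theorem \ref{criterion.thm}}\label{criterion.pf}
For $f\in\cS(\R^d)$, let $V_f$ be the span of its components, and set
$$T_f=V_f\cS,\qquad K_f=\{h\in\cS:\ h\cS\subset T_f\}\supset V_f.$$
The map $\sigma:\cS(\R^d)\to\cS^2$, $\sigma(f)=\|f\|^2$, has differential $v\mapsto2\langle f,v\rangle$ at $f$, with range $T_f$.

The space $K_f$ corresponds to the shared stress kernel of \cite{GHT10} and to the contact locus of \cite{OT24}. Part (i) of the next lemma is Connelly's argument \cite{Con05}. Part (ii) is a form of the classical linearity of the fibers of the Gauss map, which we verify directly.

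\begin{lem}\label{gauss.lem}
There is a nonempty Zariski open set $\Omega\subset\cS(\R^d)$ on which $\dim V_f=d$, $\dim K_f$ is constant, and the following hold.
\begin{itemize}
\item[(i)] If $g\in\cS(\R^d)$ and $\|g\|=\|f\|$, then $V_g\subset K_f$.
\item[(ii)] $K_f^2=V_fK_f$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\rho=\max_f\dim T_f$. The conditions $\dim V_f=d$ and $\dim T_f=\rho$ define a nonempty Zariski open set. On it the spaces $T_f$ form a vector bundle, and $K_f$ is the kernel of the bundle map $\cS\to\operatorname{Hom}(\cS,\cS^2/T_f)$. We pass to the Zariski open subset where $\dim K_f$ is least, so that the spaces $K_f$ also form a smooth vector bundle. The Zariski closure $Y$ of the range of $\sigma$ is irreducible of dimension $\rho$, and its singular points form a proper algebraic subset. We obtain $\Omega$ by removing the preimage of this subset.

(i) For $f\in\Omega$, the Zariski tangent space of $Y$ at $\sigma(f)$ has dimension $\rho$ and contains $T_f$, so it equals $T_f$. If $\sigma(g)=\sigma(f)$, it also contains $T_g$. Hence $V_g\cS\subset T_f$.

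(ii) Let $h\in K_f$. Since $h^2\in T_f$, we have $h^2=\langle f,w\rangle$ for some $w\in\cS(\R^d)$. Take any $v\in\cS(\R^d)$ and any linear functional $\omega$ on $\cS^2$ that vanishes on $T_f$. For small $t$, choose smooth families $h_t\in K_{f+tv}$ and $\omega_t\in T_{f+tv}^\perp$ with $h_0=h$ and $\omega_0=\omega$. Differentiating the identities $\omega_t(h_th)=0$ and $\omega_t(\langle f+tv,w\rangle)=0$ at $t=0$ gives
$$\omega_0'(h^2)+\omega(h_0'h)=0\quad\text{and}\quad \omega_0'(h^2)+\omega(\langle v,w\rangle)=0.$$
As $h_0'h\in T_f$, it follows that $\omega(\langle v,w\rangle)=0$. Since $v$ and $\omega$ are arbitrary, the components of $w$ belong to $K_f$. Thus $h^2\in V_fK_f$, and such squares span $K_f^2$.
\end{proof}

Let $K$ be a space of real functions with a basis $e=(e_1,\dots,e_\kappa)^T$, where $\kappa>d$, and put $\delta=d\kappa-\binom d2$. Write $f\in K(\R^d)$ as $Xe$ with a $d\times\kappa$ matrix $X$. The map $f\mapsto X^TX$ identifies the $O(d)$-orbits in $K(\R^d)$ with the set $\Sigma$ of positive semidefinite $\kappa\times\kappa$ matrices of rank at most $d$, and
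\begin{equation}\label{mu.def}
\|f\|^2=\mu(X^TX),\quad\text{where}\quad \mu:\Sigma\to K^2,\quad \mu(G)=e^TGe .
\end{equation}
The matrices of rank $d$ form a manifold $\Sigma^\circ$ of dimension $\delta$, onto which the matrices $X$ of rank $d$ are mapped openly. The set $\Sigma'=\Sigma\setminus\Sigma^\circ$ has dimension $\delta-(\kappa-d+1)\le\delta-2$. The next lemma uses the parity argument of \cite{GHT10}.

\begin{lem}\label{parity.lem}
Suppose that the functions that are phase retrievable in $K(\R^d)$ form a set with nonempty interior. Then the differential of $\mu$ is injective at some point of $\Sigma^\circ$, and $\dim K^2>\delta$.
\end{lem}

\begin{proof}
There is a nonempty open subset of $\Sigma^\circ$ on which $\mu^{-1}(\mu(G))=\{G\}$. By the constant rank theorem, it contains a point $G_0$ at which the differential of $\mu$ is injective. Hence $\dim K^2\ge\delta$.

Suppose that $\dim K^2=\delta$. The map $\mu$ is positively homogeneous and vanishes only at $0$, so it is proper. Therefore $\mu(\Sigma')$ is a closed semialgebraic set of codimension at least $2$ in $K^2$, and its complement $\mathcal O$ is open, dense and connected. The restriction $\mu^{-1}(\mathcal O)\to \mathcal O$ is a proper smooth map between manifolds of dimension $\delta$, and $\mu(G_0)$ is a regular value with one preimage. So its degree modulo $2$ is one, and it is onto. As the range of $\mu$ is closed, it is all of $K^2$. This is impossible, because the range consists of nonnegative functions.
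\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion.thm}]
Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). The set of phase retrievable functions is semialgebraic, so it has an interior point $f$ with $\dim V_f=d$. If $V_f\subsetneq K\subset\cS$, then all functions in $K(\R^d)$ near $f$ are phase retrievable in $K(\R^d)$. By Lemma \ref{parity.lem}, $V_f$ is expanding.

(iii)$\Rightarrow$(i). Let $V$ be expanding, and let $\kappa$ be the value of $\dim K_f$ on $\Omega$. By Lemma \ref{gauss.lem}(ii),
$$\dim K_f^2=\dim V_fK_f\le\binom{d+1}2+d(\kappa-d)=d\kappa-\binom d2,\qquad f\in\Omega.$$
Let $f\in\Omega$ tend to a basis of $V$. Along a subsequence, $K_f$ converges in the Grassmannian to a space $K\supset V$ of dimension $\kappa$. The rank of a matrix cannot increase in a limit, so $\dim K^2\le d\kappa-\binom d2$. Since $V$ is expanding, $K=V$. Thus $\kappa=d$, that is,
\begin{equation}\label{KV.eq}
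K_f=V_f\quad\text{for all } f\in\Omega.
\end{equation}

Applying \eqref{expanding.def} to a space $K\supset V$ of dimension $d+1$ gives $\dim K^2=\binom{d+2}2$. So the products $f_if_j$, $i\le j$, are linearly independent when $f$ is a basis of $V$, and hence for all $f$ in a nonempty Zariski open subset of $\Omega$. Take such an $f$, and let $\|g\|=\|f\|$. By Lemma \ref{gauss.lem}(i) and \eqref{KV.eq}, $g=Uf$ for some matrix $U$. Then $f^T(U^TU-I)f=0$, which gives $U^TU=I$.
\end{proof}

\subsection{Proof of Theorem \ref{expanding.thm}}\label{expanding.pf}
The proof has three steps. We first find $d$ lattice points such that every set with small sumset containing them has a model of dimension $d-1$. We then show that a space of polynomials which has these points among its exponents, and which violates \eqref{expanding.def}, maps into a variety of minimal degree. Finally we exclude all such varieties.

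We use Freiman's $2^k$ theorem \cite{Fre73, Bilu99} in the following form, due to Green and Tao \cite[Theorem 1.7]{GT06}. \emph{Let $A$ be a finite subset of a torsion-free abelian group with $|A|\ge2$ and $|A+A|=\tau|A|$, and let $0<\varepsilon\le1$. Then $A$ is covered by at most $\exp(C\tau^3\log^3\tau)/\varepsilon^{C\tau}$ translates of a generalized arithmetic progression of dimension at most $\lfloor\log_2\tau+\varepsilon\rfloor$, where $C$ is an absolute constant.} Taking $\varepsilon=2^{-k}$ gives the next lemma.

\begin{lem}\label{freiman.lem}
There is an integer $T=T(k)$ such that every finite set $A\subset\Z^k$ with $|A+A|\le(2^k-1)|A|$ is covered by $T$ translates of a proper linear subspace of $\R^k$.
\end{lem}

For a finite subset $B$ of a real vector space, let $\cF(B)$ be the linear space of all functions $\phi:B\to\R$ such that
\begin{equation}\label{hom.eq}
\phi(b_1)+\phi(b_2)+\phi(b_3)=\phi(b_4)+\phi(b_5)+\phi(b_6)
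\end{equation}
whenever $b_1,\dots,b_6\in B$ and $b_1+b_2+b_3=b_4+b_5+b_6$. It contains the restrictions of all affine functions.

\begin{lem}\label{model.lem}
Let $2\le d<2^k$. There is a set $A_0\subset\Z_{\ge0}^k$ of $d$ points such that $\dim\cF(A)\ge d$ for every finite set $A\subset \Z^k$ with $A\supset A_0$ and $|A+A|\le d|A|$. If $d\le k+1$, then any $d$ affinely independent points have this property.
\end{lem}

\begin{proof}
The last assertion follows by considering affine functions. For the first, consider all choices of an integer $t\le T$, a system of equations of the form \eqref{hom.eq} for a function $\phi$ on $\{1,\dots,t\}$, and a map $\iota:\{1,\dots,d\}\to\{1,\dots,t\}$. Each choice defines a subspace
$$E=\Big\{c\in\R^d:\ \sum_{i=1}^dc_i\phi(\iota(i))=0\text{ for all solutions }\phi\text{ of the system}\Big\}.$$
This is a finite list of subspaces, depending only on $d$ and $T$. Choose a $k\times d$ matrix $M$ with distinct columns $a_1,\dots,a_d\in\Z_{\ge0}^k$ such that
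\begin{equation}\label{generic.eq}
\dim ME=\min(k,\dim E)\quad\text{for every $E$ in the list}.
\end{equation}
This is possible because we impose finitely many nonempty Zariski open conditions. Let $A_0=\{a_1,\dots,a_d\}$.

Let $A$ be as in the statement. By Lemma \ref{freiman.lem}, there is a subspace $H\subset\R^k$ of dimension $j<k$ such that the quotient map $\pi:\R^k\to\R^k/H$ sends $A$ onto a set $B$ of at most $T$ points. We may assume that $H$ is spanned by $(A-A)\cap H$, since replacing $H$ by this span does not change $|B|$. The space
$$E=\Big\{c\in\R^d:\ \sum_{i=1}^dc_i\phi(\pi a_i)=0\text{ for all }\phi\in\cF(B)\Big\}$$
is in our list. Taking $\phi$ linear shows that $ME\subset H$. As $j<k$, \eqref{generic.eq} gives $\dim E\le j$. Hence $\dim\cF(B)\ge d-\dim E\ge d-j$.

The space $\cF(A)$ contains the functions $\phi\circ\pi$ with $\phi\in\cF(B)$, and the functions $a\mapsto\langle \xi,a\rangle$ with $\xi\in H$. If a function of the second kind is constant on the fibers of $\pi|_A$, then $\xi$ is orthogonal to $(A-A)\cap H$, so $\xi=0$. Therefore $\dim\cF(A)\ge\dim\cF(B)+j\ge d$.
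\end{proof}

The next lemma records the convexity argument behind Freiman's lemma and its extension to multiple sums \cite{Fre73, MR10}. Define the \emph{level} of a monomial $y^\alpha$ in $y_1,\dots,y_\kappa$ to be the least $i\ge d$ such that it involves only $y_1,\dots,y_i$. Given sets $F_i\subset\{1,\dots,i\}$ with $i\in F_i$ and $|F_i|=d$ for $d\le i\le\kappa$, we call a monomial of level $i$ \emph{admissible} if it involves only the variables $y_j$, $j\in F_i$. The number of admissible monomials of degree $s\ge1$ is
\begin{equation}\label{hilbert.eq}
\eta(s)=\binom{s+d-1}{d-1}+(\kappa-d)\binom{s+d-2}{d-1}.
\end{equation}
In particular, $\eta(2)=d\kappa-\binom d2$.

\begin{lem}\label{placing.lem}
Let $d\ge2$, and let $B\subset\R^{d-1}$ be a set of $\kappa$ points that lies in no affine hyperplane. One can number its points $b_1,\dots,b_\kappa$ and choose sets $F_i$ as above so that the following holds. If $y^\alpha$ is admissible, and $y^\beta\ne y^\alpha$ has the same degree and satisfies $\sum\beta_jb_j=\sum\alpha_jb_j$, then $y^\beta$ is not admissible. If moreover the degree is $2$, then $y^\beta$ has larger level than $y^\alpha$.
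\end{lem}

\begin{proof}
Let $b_1,\dots,b_d\in B$ span a simplex $C_d$ of least positive volume. It contains no other point of $B$. For $i>d$, choose $b_i$ among the remaining points so that $C_i=\operatorname{conv}(C_{i-1}\cup\{b_i\})$ is minimal under inclusion. Then $B\cap C_i=\{b_1,\dots,b_i\}$. Since $b_i\notin C_{i-1}$, there is an affine function $\lambda_i$ that vanishes on a facet of $C_{i-1}$, is nonpositive on $C_{i-1}$, and is positive at $b_i$. Let $F_i$ consist of $i$ and the indices of $d-1$ affinely independent vertices of this facet, and let $F_d=\{1,\dots,d\}$. For each $i$ the points $b_j$, $j\in F_i$, are affinely independent.

Let $y^\alpha$ have level $i$. The level of $y^\beta$ is at least $i$: this is trivial for $i=d$, and for $i>d$ it follows from $\sum_j\beta_j\lambda_i(b_j)=\alpha_i\lambda_i(b_i)>0$. If $y^\beta$ were admissible, the levels would be equal by symmetry, and affine independence would give $\beta=\alpha$. So $y^\beta$ is not admissible, and in particular its level exceeds $d$. If the degree is $2$ and both levels equal $i>d$, then both monomials contain $y_i$, and cancelling $b_i$ again gives $\beta=\alpha$.
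\end{proof}

Order $\Z_{\ge0}^k$ by total degree and then lexicographically. For a nonzero polynomial $p\in\C[x_1,\dots,x_k]$, let $\nu(p)$ be the least exponent that occurs in $p$. Then $\nu(pq)=\nu(p)+\nu(q)$, polynomials with distinct values of $\nu$ are linearly independent, and the set $\nu(K)$ of values on a finite-dimensional space $K$ has $\dim K$ elements. This passage from products of spaces to sumsets is standard, see for instance \cite{BCZ18}.

An irreducible projective variety $W$ that lies in no hyperplane satisfies $\deg W\ge\operatorname{codim}W+1$. It has \emph{minimal degree} if equality holds \cite{EH87}.

\begin{lem}\label{mindeg.lem}
Let $d$ and $A_0$ be as in Lemma \ref{model.lem}. Let $K\subset\C[x_1,\dots,x_k]$ be a space of dimension $\kappa>d$ with $\nu(K)\supset A_0$ and $\dim K^2\le d\kappa-\binom d2$. Then there are a basis $h=(h_1,\dots,h_\kappa)$ of $K$ and a variety $W\subset\mathbb P^{\kappa-1}$ of minimal degree and dimension $d-1$ such that $q(h)=0$ for every form $q$ that vanishes on $W$.
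\end{lem}

\begin{proof}
The set $A=\nu(K)$ satisfies $|A+A|\le\dim K^2\le d|A|$. By Lemma \ref{model.lem}, there are linearly independent functions $1,\psi_1,\dots,\psi_{d-1}\in\cF(A)$, and we may take $\psi_1$ to be a linear function that is injective on $A$. Put $\psi=(\psi_1,\dots,\psi_{d-1})$ and apply Lemma \ref{placing.lem} to $\psi(A)$. Choose $h_j\in K$ with $\psi(\nu(h_j))=b_j$. These polynomials form a basis of $K$.

By \eqref{hom.eq}, if $\alpha$ and $\beta$ both have degree $2$ or both have degree $3$, then $\nu(h^\alpha)=\nu(h^\beta)$ implies $\sum\alpha_jb_j=\sum\beta_jb_j$. So in each of these two degrees the admissible products $h^\alpha$ have distinct values of $\nu$, and they are linearly independent. Since $\dim K^2\le\eta(2)$, those of degree $2$ form a basis of $K^2$.

\emph{A Gr\"obner basis.} For each quadratic monomial $y^\beta$ that is not admissible, we obtain a form
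$$q_\beta=y^\beta-\sum_{y^\alpha\ \mathrm{admissible}}c_{\alpha\beta}\,y^\alpha\qquad\text{with}\qquad q_\beta(h)=0.$$
Define a monomial order as follows. We first compare degrees. In equal degree, $y^\beta\succ y^\alpha$ if $\nu(h^\beta)<\nu(h^\alpha)$. Remaining ties are broken lexicographically, with $y_\kappa$ the most significant variable, then $y_{\kappa-1}$, and so on. The least value of $\nu(h^\alpha)$ with $c_{\alpha\beta}\neq0$ is $\nu(h^\beta)$, and by Lemma \ref{placing.lem} the monomial that attains it has smaller level than $y^\beta$. Thus $y^\beta$ is the leading monomial of $q_\beta$.

Let $J$ and $J_0$ be the ideals of $\C[y]$ generated by the forms $q_\beta$ and by the monomials $y^\beta$, respectively. Every monomial outside $J_0$ is admissible. Indeed, if it has level $i>d$ and contains $y_j$ with $j\ne i$, then $y_iy_j$ is admissible, so $j\in F_i$. Hence dividing a cubic form in $J$ by the $q_\beta$ leaves a combination of admissible cubic monomials that vanishes at $h$, and this remainder must be zero. Two distinct monomials $y^\beta$ are coprime or have a cubic least common multiple. By Buchberger's criterion, the $q_\beta$ are a Gr\"obner basis, and $J_0$ is the initial ideal of $J$.

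The admissible cubic monomials are linearly independent modulo $J$, so at least $\eta(3)$ cubic monomials lie outside $J_0$. Therefore no admissible cubic monomial lies in $J_0$. A quadratic divisor of an admissible monomial of level $i$ becomes an admissible cubic monomial when multiplied by $y_i$. It follows that the monomials outside $J_0$ are exactly the admissible ones.

\emph{The variety.} Let $I_i$ be the ideal of $\C[y]/J_0$ spanned by the admissible monomials of level at least $i$. For $d\le i\le\kappa$, the module $I_i/I_{i+1}$ is isomorphic to $\C[y]/(y_j:j\notin F_i)$, up to a shift of degrees. These modules are Cohen--Macaulay of dimension $d$, and hence so is $\C[y]/J_0$. The Cohen--Macaulay property passes from an initial ideal to the ideal itself \cite[Section 3.3]{HH11}. So $\C[y]/J$ is Cohen--Macaulay with Hilbert function \eqref{hilbert.eq}. Consequently all irreducible components of the zero set of $J$ in $\mathbb P^{\kappa-1}$ have dimension $d-1$, and their degrees add up to at most $\kappa-d+1$.

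The forms that vanish at $h$ generate a prime ideal containing $J$. It therefore contains the ideal of one of these components $W$. As $h_1,\dots,h_\kappa$ are linearly independent, $W$ lies in no hyperplane. Since $\deg W\le\kappa-d+1=\operatorname{codim}W+1$, it has minimal degree.
\end{proof}

\begin{lem}\label{choice.lem}
Let $k,d\ge2$, and let $A_0\subset\Z_{\ge0}^k$ have $d$ elements. There is a space $V\subset\C[x_1,\dots,x_k]$ with a basis of $d$ real polynomials such that
\begin{itemize}
\item[(a)] $\nu(V)=A_0$;
\item[(b)] every nonzero element of $V$ is nonconstant and irreducible;
\item[(c)] for every polynomial $g\notin V$, no nonzero quadratic form vanishes at a basis of $V+\C g$.
\end{itemize}
If $d\le k+1$ and $A_0$ consists of the $d$ least exponents, then $V$ can be chosen to consist of polynomials of degree at most $4$.
\end{lem}

\begin{proof}
Let $P_R$ be the space of complex polynomials of degree at most $R$, and let $p_R=\binom{R+k}k$ be its dimension. Assume that $R\ge2$ and $p_R>d$. We bound the size of two exceptional sets of tuples $f=(f_1,\dots,f_d)$ with $f_i\in P_R$.

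An element of $P_R$ that is reducible or has degree less than $R$ is a product $uv$ with $u\in P_a$, $v\in P_{R-a}$ and $1\le a<R$. Since $p_a$ is convex in $a$, these products form a cone of dimension at most $p_1+p_{R-1}-1=p_{R-1}+k$. So the tuples having a nontrivial linear combination in this cone form a set of codimension at least
\begin{equation}\label{codim1.eq}
\binom{R+k-1}{k-1}-k-(d-1).
\end{equation}
For any other tuple, the span $V$ has dimension $d$ and satisfies (b), and all its nonzero elements have degree $R$.

Suppose that (c) fails for such a tuple. Then $\gamma g^2+\ell(f)g+q(f)=0$ for some $g\notin V$, where the constant $\gamma$, the linear form $\ell$ and the quadratic form $q$ are not all zero. If $\gamma$ or $\ell$ is nonzero, comparing degrees gives $g\in P_R$. Otherwise we may replace $g$ by any element of $P_R\setminus V$. The relation has rank at least $3$, because a quadratic form of smaller rank is a product of linear forms. So $V+\C g$ has a basis $u_0,\dots,u_d\in P_R$ with
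$$u_0u_1=u_2^2+\dots+u_r^2\quad\text{for some } 2\le r\le d.$$
By unique factorization, $u_2,\dots,u_d$ determine $u_0$ and $u_1$ up to scalars and finitely many choices. The spaces $V+\C g$ thus depend on at most $(d-1)p_R$ parameters, and the tuples in question form a set of codimension at least
\begin{equation}\label{codim2.eq}
p_R-d(d+1).
\end{equation}

Both \eqref{codim1.eq} and \eqref{codim2.eq} tend to infinity with $R$. Let $A_0=\{a_1,\dots,a_d\}$, and let $r_0$ be the largest total degree of its elements. The tuples with $f_i=x^{a_i}+(\text{terms of degree}>r_0)$ satisfy (a). They form an affine subspace whose codimension $dp_{r_0}$ does not depend on $R$. For large $R$, this subspace is not contained in the Zariski closure of the union of the two exceptional sets. Its real points are Zariski dense in it, so one of them gives the required space.

If $d\le k+1$, then \eqref{codim1.eq} and \eqref{codim2.eq} are already positive for $R=4$. For a general real tuple in $P_4$, the set $\nu(V)$ consists of the $d$ least exponents. This proves the last assertion.
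\end{proof}

\begin{proof}[Proof of Theorem \ref{expanding.thm}]
If $d\ge2^k$, then $\binom{2N+k}k\le d\binom{N+k}k-\binom d2$ for all large $N$. So the polynomials of degree at most $N$ violate \eqref{expanding.def}, and no subspace of dimension $d$ is expanding. If $d=1$, the constants are expanding, since $\dim K^2\ge|\nu(K)+\nu(K)|\ge2\dim K-1$.

Now let $2\le d<2^k$. Take $A_0$ from Lemma \ref{model.lem} and $V$ from Lemma \ref{choice.lem}. When $d\le k+1$, we let $A_0$ consist of the $d$ least exponents, which are affinely independent. Suppose that the space of real polynomials in $V$ is not expanding. After complexification we get a space $K\supsetneq V$ to which Lemma \ref{mindeg.lem} applies. The variety $W$ has codimension $c=\dim K-d\ge1$.

By the theorem of del Pezzo and Bertini \cite[Theorem 1]{EH87}, a variety of minimal degree and positive codimension is a quadric hypersurface, a cone over the Veronese surface in $\mathbb P^5$, or a cone over a smooth rational normal scroll. Here the vertex of a cone may be empty. We exclude the three cases in turn.

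\smallskip
\noindent\textbf{Case 1}: $W$ is a quadric hypersurface. Then $c=1$, and this contradicts (c).

\smallskip
\noindent\textbf{Case 2}: $W$ is a cone over the Veronese surface.

Then $c=3$, and six linearly independent elements of $K$ are the entries of a symmetric $3\times3$ matrix of rank one. By unique factorization they have the form $wu_iu_j$, $1\le i\le j\le3$, with polynomials $w,u_1,u_2,u_3$. Put $L=\spn\{u_1,u_2,u_3\}$. The space $V'=V\cap wL^2$ has dimension at least $6-c=3$. By (b), $w$ is constant.

Regard the elements of $V'$ as quadratic forms in $u_1,u_2,u_3$. Infinitely many pairwise nonproportional ones have determinant zero. Each of these is a product of two elements of $L$, and by (b) one of the factors is constant. Hence $1\in L$, and $V'\cap L$ contains two linearly independent elements $u$ and $v$. As $1\notin V$, we have $L=\spn\{1,u,v\}$.

Since $\dim V'\ge3$, the space $V'$ also contains a nonzero element of $\spn\{1,u^2,uv,v^2\}$. Write it as $\gamma+\ell_1\ell_2$ with $\gamma\in\C$ and $\ell_1,\ell_2\in\spn\{u,v\}$. By (b), $\ell_1$ and $\ell_2$ are nonzero and hence nonconstant. Then
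$$(\ell_1+\gamma)(\ell_2+1)=(\gamma+\ell_1\ell_2)+\ell_1+\gamma\ell_2$$
is a reducible element of $V$, which contradicts (b).

\smallskip
\noindent\textbf{Case 3}: $W$ is a cone over a rational normal scroll.

Then there are positive integers $n_1,\dots,n_m$ with sum $c+1$, and linearly independent elements $h_{ij}\in K$, $1\le i\le m$, $0\le j\le n_i$, such that all ratios $h_{i,j+1}/h_{ij}$ coincide. Write this ratio as $v/u$ with coprime polynomials $u$ and $v$, which are linearly independent. Then $h_{ij}=w_iu^{n_i-j}v^j$ with polynomials $w_i$. The $h_{ij}$ span a space of dimension $c+1+m$, so its intersection $V'$ with $V$ has dimension at least $m+1$.

Every $p\in V'$ can be written uniquely as $\sum_iw_iG_i(u,v)$, where $G_i$ is a binary form of degree $n_i$. For $(s,t)\in\C^2\setminus\{0\}$, define
$$L_{s,t}:V'\to\C^m,\qquad L_{s,t}\,p=(G_1(s,t),\dots,G_m(s,t)).$$
The kernel of $L_{s,t}$ is nonzero, and its elements are divisible by $tu-sv$. By (b), the kernel is spanned by $tu-sv$ whenever this polynomial is nonconstant. That is the case for all but at most one point $(s:t)\in\mathbb P^1$, so $u,v\in V'$. By (b) again, it is then the case for every $(s:t)$. Consequently $\dim V'=m+1$, and every $L_{s,t}$ has rank $m$.

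In a basis of $V'$ that begins with $u,v$, the map $L_{s,t}$ is an $m\times(m+1)$ matrix whose $i$th row consists of forms of degree $n_i$ in $(s,t)$. Its signed maximal minors are forms of degree $c+1$. At every $(s,t)\ne0$ they form a nonzero vector in the kernel, that is, a nonzero multiple of $(t,-s,0,\dots,0)$. Hence the vector of minors equals $G(s,t)\,(t,-s,0,\dots,0)$, where $G$ is a form of degree $c\ge1$ with no zero in $\mathbb P^1$. No such form exists, and the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pf}
By Theorem \ref{expanding.thm}, we can choose $R_k\ge4$ so that for every $d<2^k$ the real polynomials of degree at most $R_k$ properly contain an expanding space $V$ of dimension $d$. For $d\le k+1$, the same holds with $4$ in place of $R_k$, both here and below.

We use the least space of de Boor and Ron \cite{dBR90}. Since $D$ is connected, Taylor expansion at the given point is injective on $\cS$. Choose a basis $s_1,\dots,s_n$ of $\cS$ adapted to the filtration by the order of vanishing. Let $s_i^\downarrow$ be the lowest nonzero homogeneous part of $s_i$, and let $m_i$ be its degree. The polynomials $s_i^\downarrow$ are a basis of the span $\cS^\downarrow$ of the lowest parts of all functions in $\cS$. By the assumption on jets, $V\subsetneq\cS^\downarrow$, and in particular $d<n$.

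For $t>0$, define an isomorphism $E_t:\cS^\downarrow\to\cS$ by $E_ts_i^\downarrow=t^{-m_i}s_i$. If $p_t\to p$ in $\cS^\downarrow$ as $t\to0$, then every Taylor coefficient of $(E_tp_t)(tx)$ tends to the corresponding coefficient of $p(x)$.

We claim that $E_tV$ is expanding in $\cS$ for small $t$. Otherwise there are a sequence $t\to0$ and spaces $V\subsetneq K_t\subset\cS^\downarrow$ such that $E_tK_t$ violates \eqref{expanding.def}. Passing to a subsequence, we may assume that the spaces $K_t$ have a common dimension $\kappa>d$, and that they have bases converging to a basis of a space $K\supset V$. If certain products of basis elements of $K$ are linearly independent, then some minor formed from their Taylor coefficients is nonzero. The corresponding products in $E_tK_t$ are therefore linearly independent for small $t$. Hence $\dim K^2\le d\kappa-\binom d2$, which contradicts the choice of $V$.

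The conclusion now follows from Theorem \ref{criterion.thm}. \qed

\subsection{Proofs of Corollaries \ref{spectrum.cor}, \ref{sharp.cor} and \ref{sos.cor}}\label{cor.pf}

\begin{proof}[Proof of Corollary \ref{spectrum.cor}]
Suppose that $\cT(\Lambda)$ does not have all jets of order $R_k$ at the origin. Then there is a nonzero polynomial $q$ of degree at most $R_k$ such that $(q(\partial)s)(0)=0$ for all $s\in\cT(\Lambda)$. This gives $q(i\lambda)=0$ for all $\lambda\in\Lambda$, contrary to the assumption. So Theorem \ref{main.thm} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp.cor}]
For large $N$, each of the spaces has all jets of order $R_k$. This is clear in (a). In (b), use the first $k$ coordinates near a pole. In (c), use the preceding proof. The space in (d) consists of the polynomials of degree at most $N$ in each variable, multiplied by one fixed nonzero analytic function. Theorem \ref{main.thm} thus settles the case $d<2^k$.

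In each case $\dim\cS=e(N)$ and $\dim\cS^2\le e(2N)$, where
$$e(N)=aN^k+bN^{k-1}+\cdots$$
is a polynomial with $a,b>0$, and with $b=1$ if $k=1$. It is $\binom{N+k}k$ in (a), $\binom{N+k}k+\binom{N+k-1}k$ in (b), and $(N+1)^k$ in (d). In (c) it is the Ehrhart polynomial of $P$, for which $b$ is half the sum of the relative volumes of the facets \cite{BR07}. The difference $2^ke(N)-e(2N)$ equals $1$ if $k=1$, and it tends to infinity if $k\ge2$. So it is at least $\binom{2^k}2$ for large $N$, and Corollary \ref{count.cor} applies with $d_0=2^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sos.cor}]
Identify the forms with the polynomials of degree at most $N$ in $k$ variables. By \cite[Proposition 3.3 and Theorem 3.8]{OT24}, both conclusions hold if the space $K_f$, formed over $\C$, has dimension $d$ for a general complex tuple $f$. This dimension is constant on a nonempty Zariski open set of complex tuples, which contains almost every real tuple. For almost every real tuple it equals $d$, by Theorems \ref{main.thm} and \ref{criterion.thm} and by \eqref{KV.eq}.
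\end{proof}

\subsection{Proof of Theorem \ref{sampling.thm}}\label{sampling.pf}
(i) We use \eqref{mu.def} with $K=\cS$, so that $\delta=m-1$. By Theorem \ref{criterion.thm} and Lemma \ref{parity.lem}, the range of the differential of $\mu$ at some point of $\Sigma^\circ$ is a $\delta$-dimensional space of analytic functions. For almost every $\Gamma=(x_1,\dots,x_\delta)\in D^\delta$, evaluation on $\Gamma$ is an isomorphism of this space onto $\R^\delta$.

Fix such a $\Gamma$. The polynomial map $f\mapsto(\|f(x_j)\|^2)_{j\le\delta}$ is a submersion at one point, and hence almost everywhere. So preimages of null sets are null. Since $\dim\Sigma=\delta$, the points of $\R^\delta$ over which the semialgebraic map $G\mapsto\mu(G)|_\Gamma$ has an infinite fiber form a null set. Thus for almost every $f$, only finitely many $O(d)$-orbits have the same magnitudes on $\Gamma$ as $f$.

If such an $f$ is phase retrievable and $g$ lies in one of the other orbits, then $\|g\|^2-\|f\|^2$ is a nonzero analytic function. Almost every $x_m\in D$ is a zero of none of these finitely many functions. The assertion follows from Fubini's theorem.

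(ii) Let $\Gamma\subset D$ have at most $\delta$ points. If a nonzero $h\in\cS$ vanishes on $\Gamma$, then the functions $f+t(h,0,\dots,0)^T$, $t\in\R$, have the same samples, and they do not all lie in the compact orbit of $f$. Otherwise the space of restrictions of $\cS$ to $\Gamma$ has dimension $n$, and its square has dimension at most $|\Gamma|\le\delta$. Corollary \ref{count.cor} applied to this space completes the proof. \qed

\end{document}
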